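\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Os}{O^*}
\def\ol{\overline}
\def\eps{\epsilon}

\begin{document}
\title{On Sex, Evolvability, and Blind Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``Our ignorance of the laws of variation is profound.''}
\flushright ---Charles Darwin, 1859
\end{quote}

\begin{abstract}
Valiant's theory of evolvability treats evolution as learning. Feldman proved that it is equivalent to learning from correlational statistical queries (CSQ), and Kanade proved that recombination can speed it up exponentially. Both results let the designer program the operators that create variation. It has remained open whether they hold for the dynamics studied in population genetics, where variation is blind.

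We answer both questions for a population with independent point mutations and one uniformly placed crossover per birth, in which each individual survives if it classifies one random example correctly. Such a population can evolve exactly the CSQ-learnable problems. If some fixed hypothesis has a constant advantage on every target, then $r$ rounds of parallel queries take only $O(r\log^2 n)$ generations. For example, conjunctions under a product distribution evolve in $O(\log^2 n)$ generations, whereas asexual populations need $\Omega(n/\log n)$.

The speedup has limits. At moderate mutation rates it requires linkage, and it fails for halfspaces on the sphere under every blind form of recombination. The analysis builds on the observation of Meir and Parkes that marginal frequencies follow a multiplicative weights update even when the population is far from a product distribution.
\end{abstract}

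\section{Introduction}

Which functions can evolution learn, and in how many generations? Valiant~\cite{V09} made this a question of computational learning theory. A genome represents a hypothesis, a mutator proposes variants, and selection prefers variants that agree more often with an unknown target. Feldman~\cite{F08} showed that the evolvable classes are those that can be learned from correlational statistical queries. Kanade~\cite{K11} added recombination, and showed that the number of generations can then be brought down to the number of \emph{parallel} rounds of queries, up to a polylogarithmic factor.

In these theorems the mutator and the recombinator are polynomial-time programs. They read the parents' genomes and decide what to try next. Selection, in turn, resolves inverse-polynomial differences in performance within one generation. Population genetics grants neither power. Mutations and crossovers fall at random positions, and a slightly better genotype has only slightly more offspring. This leaves two questions. Does the equivalence with query learning hold under these dynamics? Does the exponential advantage of sex? To our knowledge neither has been answered.

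One obstacle is that the usual way to analyze a sexual population is to approximate it by a product distribution over genes. That approximation discards the correlations on which an exponential speedup depends. Meir and Parkes~\cite{MP15} showed how to do without it. Whatever the joint distribution, recombination leaves the marginal of a locus unchanged, so this marginal follows a multiplicative weights update driven by \emph{conditional} fitness. We apply their identity to a tightly linked stretch of the genome, which behaves almost like one locus with many alleles. This lets us steer a population through states that are as far from product distributions as possible.

\subsec{Our Contribution}

We fix the life cycle completely. Apart from the population size, the genome length and the mutation rate, the designer chooses only the \emph{development map}, which says what hypothesis each genome encodes. Fitness is the accuracy of that hypothesis and nothing else.

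Our main result (Theorem~\ref{th:main}) simulates any CSQ learner in this model. It follows that blind variation loses no power: a problem is evolvable with polynomial resources if and only if it is CSQ-learnable (Corollary~\ref{cor:equiv}).

The speed of the simulation depends on a \emph{handicap}, which is a way of lowering the fitness of a genome without knowing the target. Every learnable problem has an inverse-polynomial handicap. With a constant one, the optimal number of generations equals the optimal number of query rounds up to a factor $O(\log^2 n)$ (Corollary~\ref{cor:rounds}). Table~\ref{tab} shows the resulting separation between modes of reproduction. Some condition of this kind is needed. For halfspaces on the sphere, which evolve in polylogarithmic time in Kanade's model, every blind form of recombination with a polylogarithmic number of mutations per birth needs $n^{1/3-o(1)}$ generations (Proposition~\ref{prop:flat}).

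\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Reproduction & Generations\\
\hline
Asexual & $\Omega(n/\log n)$\\
Uniform crossover, at most $\sqrt n$ expected mutations per birth & $\Omega(\sqrt n/\log n)$\\
One-point crossover & $O(\log^2 n)$ and $\Omega(\log n)$\\
\hline
\end{tabular}
\caption{\label{tab}Evolving conjunctions under the product distribution of Section~\ref{sec:conj}, with polynomial population size and genome length.}
\end{table}

\subsec{Related Work}

The closest results are those of Feldman~\cite{F08} and Kanade~\cite{K11}. We take from the first the idea of storing a learner's transcript in the genome, and from the second the idea of merging partial transcripts by repeated doubling. Feldman~\cite{F09} also showed that evolvability is robust to the choice of selection rule, still with a programmable mutator. Simple mutators are known for particular classes, beginning with monotone conjunctions under the uniform distribution~\cite{V09}. Angelino and Kanade~\cite{AK14} restrict a different ingredient, the complexity of the representations. Negative results, such as the recent one for monotone DNF~\cite{FG26}, go through query lower bounds. In spirit, our theorem resembles the simulation of learning algorithms by plain gradient descent on a designed network~\cite{AS20}.

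Chastain et al.~\cite{CLPV14} connected sexual reproduction with multiplicative weights under weak selection and product distributions, and Meir and Parkes~\cite{MP15} removed both assumptions. Livnat et al.~\cite{LPRVW14} showed that a Boolean trait with a small advantage becomes fixed, in a model that keeps the population a product distribution.

That crossover assembles tightly linked building blocks is Holland's thesis~\cite{H75}, and Lemma~\ref{lem:step} below is a form of his schema theorem. Watson~\cite{W06} studied hierarchical versions of it, and Jansen and Wegener~\cite{JW05} designed functions on which crossover is provably essential. These works design the fitness function. Here fitness is accuracy on an unknown target. MacKay~\cite{M03} argued, in an approximate model, that free recombination acquires information at a rate governed by the square root of the genome length. Part~(c) of Proposition~\ref{prop:lower} is a rigorous bound of that type.

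\section{Definitions}

\subsec{Learning problems}

A \emph{target} is a function $f:X\to\{-1,1\}$ together with a distribution on $X$. A \emph{problem} is a set of targets with a size parameter $n$. This covers both distribution-specific and distribution-free learning. A \emph{hypothesis} is a function $h:X\to[-1,1]$, which predicts $+1$ on $x$ with probability $(1+h(x))/2$. We write $\ip{h,f}=\mathbb E[h(x)f(x)]$, so the error of $h$ is $(1-\ip{h,f})/2$.

A \emph{CSQ learner} works in $r$ rounds. In each round it submits $q$ functions $\phi:X\to[-1,1]$, and an oracle returns each $\ip{\phi,f}$ up to an additive tolerance $\tau\le\frac12$. For every target and every valid oracle, it must output a hypothesis of error at most $\eps$ with probability at least $1-\delta$. We assume that it halts within its time bound on invalid answers too.

\subsec{Population dynamics}

A genome is a string $g\in\{0,+1,-1\}^L$. A \emph{scheme} consists of $L$, a population size $N$, a mutation rate $\mu$, a number of generations $T$, and a development map $g\mapsto h_g$. The map does not change over time. It may be drawn at random before the process starts, independently of the target. We write $U=\mu L$ for the expected number of mutations per birth.

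\paragraph{Update step}
Generation $0$ consists of $N$ copies of the all-zero genome. Each generation produces the next as follows.
\begin{itemize}
\item \emph{Selection.} Each newborn receives its own random example, and survives if it predicts the label correctly. This has probability $w(g)/2$, where $w(g)=1+\ip{h_g,f}$ is its \emph{fitness}.
\item \emph{Recombination.} Each of $N$ new individuals draws two parents, independently and uniformly, from the survivors. Under \emph{one-point crossover}, a cut is placed uniformly in one of the $L-1$ gaps. The child copies the first parent to the left of the cut and the second to the right.
\item \emph{Mutation.} Independently and with probability $\mu$, each letter of the child is replaced by one of the other two, chosen uniformly.
\end{itemize}
The scheme \emph{evolves} a problem with error $\eps$ and failure probability $\delta$ if, for every target, a uniformly chosen newborn of generation $T$ has error at most $\eps$ with probability at least $1-\delta$. Extinction counts as failure.

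A \emph{blind recombination} is any rule in which the set of loci copied from the first parent is drawn afresh at each birth from a fixed distribution. Besides one-point crossover, this includes \emph{uniform crossover}, where the set is uniform, and \emph{asexual reproduction}, where it is the whole genome.

\subsec{Multiplicative updates and handicaps}

For a distribution $P$ we write $P(\psi)$ for the mean of a function $\psi$, and $P(A)$ for the mass of a set $A$. Consider an infinite population without mutation, and let $\psi$ depend on a single locus. A child copies that locus from one survivor, and so
\begin{equation}\label{eq:mp}
P^{t+1}(\psi)=\frac{P^t(w\psi)}{P^t(w)} .
\end{equation}
Thus the frequency of an allele is multiplied by its conditional fitness and then normalized. This is the identity of Meir and Parkes~\cite{MP15}. It makes no assumption on $P^t$ or on the strength of selection.

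Since the update is multiplicative, what matters over time is the product of the fitness values. A \emph{handicap of rate $\gamma\in(0,1]$} is a sequence of hypotheses $h^0,h^1,\ldots$ with values in $[-\frac12,\frac12]$ such that, for every target, the numbers $a_t=1+\ip{h^t,f}$ satisfy
\begin{equation}\label{eq:handicap}
a_ta_{t+1}\cdots a_{t+d-1}\le 3e^{-\gamma d}\qquad\text{for all }t,d\ge0 .
\end{equation}
If a fixed hypothesis $h$ has $\ip{h,f}\ge\theta$ for all targets, then $h^t=-h/2$ is a handicap of rate $\theta/2$. No such $h$ exists when the problem is closed under negation. In that case we use the fact that fluctuating fitness is costly~\cite{G74}: the factors $1+c$ and $1-c$ multiply to less than $1$, whatever the sign of $c\ne0$.

\begin{lemma}\label{lem:handicap}
A CSQ learner with $\eps\le\frac14$ yields a random periodic sequence $(h^t)$ that, for each target, satisfies~\eqref{eq:handicap} with $\gamma=\tau^2/(8(rq+1))$ with probability at least $1-\delta$.
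\end{lemma}
\begin{proof}
As in Bshouty and Feldman~\cite{BF02}, run the learner with every answer equal to $0$. Let $\phi_1,\ldots,\phi_k$ be its queries and its output, so $k=rq+1$. Consider the valid oracle that answers $0$ whenever it may. If the learner succeeds against this oracle, then either some listed query has $|\ip{\phi_j,f}|>\tau$, or the listed output has correlation at least $\frac12\ge\tau$.

Let $(h^t)$ cycle through $\phi_1/2,-\phi_1/2,\ldots,\phi_k/2,-\phi_k/2$. Each pair contributes the factor $1-\ip{\phi_j,f}^2/4\le1$, so any $k$ consecutive pairs contribute at most $e^{-\tau^2/4}$. A window of length $d$ contains at least $d/(2k)-2$ disjoint groups of $k$ consecutive pairs, and at most two unpaired factors. Its product is therefore at most $\frac94e^{\tau^2/2}e^{-\gamma d}\le3e^{-\gamma d}$.
\end{proof}

\section{Analysis of one-point crossover}

\begin{theorem}\label{th:main}
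Suppose that a problem has a CSQ learner with parameters $r,q,\tau,\eps,\delta$ and a handicap of rate $\gamma$. Then a scheme with one-point crossover evolves it with error $\eps$ and failure probability $2\delta$ in
\[
T=O\!\left(\frac r\gamma\,\log^2\frac{rq}{\tau\delta\gamma}\right)
\]
generations. The parameters $N$, $L$ and $1/\mu$ are polynomial in $rq/(\tau\delta\gamma)$, and $U=O(T\log(NT/\delta))$. The development map runs in time polynomial in these parameters and in the running times of the learner and the handicap.
\end{theorem}

The plan is as follows. In each round the population splits into $M$ groups, each carrying a random sign at its own locus. One generation of selection biases each sign according to the answer to one query. Crossover then joins neighboring loci into blocks of length $2,4,\ldots,M$. In the end almost every genome holds one sample from each group, and its development estimates all the answers from these samples. The delicate point is that the groups compete. A block is formed at a rate proportional to the product of the frequencies of its halves, so any imbalance is compounded at every level and has to be kept inverse-polynomially small.

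\subsec{The scheme}

\paragraph{Parameters}
Pad $q$ to a power of two. Let $Z=\lceil 8rq/\delta\rceil$ and $\Delta=\tau/Z$. Let $m$ be the least power of two with $m\ge128rq/\Delta^3$, and set
\[
M=qm=2^K,\qquad \ell=rM,\qquad \mu=\nu^3,\qquad \Lambda=\lceil 6\gamma^{-1}\ln(1/\nu)\rceil,\qquad \xi=312\,\Lambda\ell\nu^2 .
\]
Here $\nu$ is a small parameter. We write $\Os(\nu^j)$ for a quantity whose absolute value is at most $\nu^j$ times a fixed polynomial in $\ell$, $1/\gamma$ and $\ln(1/\nu)$. The polynomial may change from line to line, but never depends on the target, the round or the stage. We take $1/\nu$ to be an integer, polynomial in $\ell/\gamma$, and large enough for the finitely many smallness conditions used below.

\paragraph{Core and clock}
Let $L=\sigma\nu^{-2}+1$, for an integer $\sigma$ fixed in Appendix~\ref{apx}. The $\ell$ loci at positions $\sigma,2\sigma,\ldots,\ell\sigma$ form the \emph{core} $z$ of the genome. A cut falls between two given consecutive core loci with probability exactly $\nu^2$. The remaining loci accumulate mutations at a steady rate, and serve as a molecular clock.

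\begin{lemma}\label{lem:clock}
Consider the process in which $h_g$ is an arbitrary function of the core and of the generation number $t\le T$. For a suitable $\sigma$, a time-independent development map produces the same process except with probability $\delta/8$.
\end{lemma}

The proof is in Appendix~\ref{apx}. From now on, development may use $t$, and we follow only the cores.

\paragraph{Decoding}
Divide the core, from left to right, into regions $R_1,\ldots,R_r$ of $M$ loci each, and let $R_{<u}=R_1\cup\dots\cup R_{u-1}$. Assign $m$ loci of $R_u$ to each query of round $u$. The development map contains the learner's coins, and independent offsets $\omega_1,\ldots,\omega_r$, each uniform on $\{0,\Delta,\ldots,(Z-1)\Delta\}$. The answer that a core gives to a query of round $u$ is the \emph{estimate} $\frac2m\sum_i z_i$, summed over the loci of that query, rounded to the nearest point of $\omega_u+\tau\mathbb Z$. (Random offsets are a standard way to make independent estimates agree~\cite{ILPS22}.) Given the answers in $R_{<u}$, the learner determines the queries of round $u$. We write $\phi_{i,z}$ for the query assigned to locus $i\in R_u$ by the core $z$.

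\paragraph{Schedule}
For $I\subseteq R_u$, let $G_I$ be the set of cores whose nonzero loci are exactly $R_{<u}\cup I$. For $0\le k\le K$, partition $R_u$ into consecutive \emph{blocks} of $2^k$ loci, and let the class $G^k$ be the union of $G_I$ over these blocks. Let $G^{-1}=G_\emptyset$. The class $G^K$ of one round is the class $G^{-1}$ of the next.

We say that a set $A$ is \emph{favored} in generation $t$ if cores in $A$ develop into the zero hypothesis and all others into $h^t$. The fitness is then $1$ on $A$ and $a_t$ elsewhere. A \emph{stage} $G\to G'$ favors $G$ for $\Lambda$ generations, and then $G'$ for $\Lambda$ generations. Round $u$ has three parts.
\begin{enumerate}
\item The \emph{founding} stage $G^{-1}\to G^0$.
\item One \emph{query} generation. A core in $G_{\{i\}}$ develops into $z_i\phi_{i,z}/2$, and cores outside $G^0$ develop into $0$.
\item The \emph{merging} stages $G^0\to G^1,\ \ldots,\ G^{K-1}\to G^K$.
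\end{enumerate}
The rounds take $T=r(2\Lambda(K+1)+1)$ generations, which is the bound in the theorem. In generation $T$, a core develops into the learner's output on its decoded answers. Before that, every fitness lies in $[\frac12,\frac32]$.

\paragraph{Tests}
Fix the target, the coins and the offsets. The \emph{reference run} is the run of the learner in which each answer is the true correlation, rounded in the same way. In round $u$, let $W(z)=1$ if the answers decoded from $R_{<u}$ differ from those of the reference run, and $W(z)=0$ otherwise. Let $c_i(z)=\ip{\phi_{i,z},f}$. Both functions depend only on $R_{<u}$. We track the means of the following functions, called \emph{tests}:
\begin{itemize}
\item $\one_{G^{-1}}\chi$ and $\one_{G_{\{i\}}}\one[z_i=b]\,\chi$, for $i\in R_u$, $b=\pm1$ and $\chi\in\{1,W,c_i,Wc_i\}$;
\item $\one_{G_I}\chi$, for a block $I$ and $\chi\in\{1,W,z_i,z_iz_j\}$ with distinct $i,j\in I$;
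\item the indicators of the classes, and the constant $1$.
\end{itemize}
Over all rounds there are $O(\ell^4)$ tests, each with values in $[-1,1]$.

\subsec{Sweeps}

Let $P^t$ and $Q^t$ be the empirical distributions of the cores of the newborns and of the survivors in generation $t$. Let $w^t$ be the fitness function and $\ol w^t=P^t(w^t)$. Let $\Gamma(Q)$ be the law of the core of a child whose parents are drawn from $Q$. Call a birth \emph{eventful} if the cut falls between two core loci or some core locus mutates. This has probability $\lambda\le2\ell\nu^2$, independently of the parents. In any other birth the core is copied from one parent. The core therefore obeys~\eqref{eq:mp} up to small errors.

\begin{lemma}\label{lem:step}
For every $Q$, we have $\Gamma(Q)=(1-\lambda)Q+\lambda Q'$ for some distribution $Q'$. Moreover, for a suitable polynomial $N$, with probability at least $1-\delta/8$ every test $\psi$ and every $t<T$ satisfy
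\[
\left|Q^t(\psi)-\frac{P^t(w^t\psi)}{\ol w^t}\right|\le\nu^6,
\qquad
\left|P^{t+1}(\psi)-\Gamma(Q^t)(\psi)\right|\le\nu^6 .
\]
\end{lemma}

We have just shown the first claim. The second follows from Hoeffding's inequality (Appendix~\ref{apx}). We assume from here on that these inequalities hold, so the rest of the argument is deterministic.

\begin{lemma}\label{lem:sweep}
Suppose that a class $A$ is favored for $\Lambda$ generations from time $t_0$, and that $P^{t_0}(A)\ge\nu^4$. Let $o_t=1/P^t(A)-1$. Then
\[
o_t\le6e^{-\gamma(t-t_1)}o_{t_1}+\xi\qquad\text{for all }t_0\le t_1\le t\le t_0+\Lambda .
\]
In particular, $P^{t_0+\Lambda}(A)\ge1-2\xi$.
\end{lemma}
\begin{proof}
Suppose inductively that $P^t(A)\ge\nu^4/6$. Then $P^t(A)/\ol w^t=1/(1+a_to_t)$ is at least $\nu^4/9$, and Lemma~\ref{lem:step} gives
\[
P^{t+1}(A)\ge\frac{1-\lambda}{1+a_to_t}-2\nu^6\ge\frac{1}{(1+\lambda')(1+a_to_t)},
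\qquad\text{where }\lambda'=52\ell\nu^2 .
\]
Hence $o_{t+1}\le(1+\lambda')a_to_t+\lambda'$. Unrolling this with~\eqref{eq:handicap} and $(1+\lambda')^\Lambda\le2$ gives the stated bound at time $t+1$, since $6\Lambda\lambda'=\xi$. With $t_1=t_0$, the bound implies $P^{t+1}(A)\ge\nu^4/6$, which continues the induction. Finally, $e^{-\gamma\Lambda}\le\nu^6$, so $o_{t_0+\Lambda}\le6\nu^2+\xi\le2\xi$.
\end{proof}

\subsec{Stages}

We next determine the composition of the class that sweeps. For a stage $G\to G'$ we define a rate $\kappa$, a set of \emph{output tests} supported on $G'$, and a \emph{flux} $F_\psi$ for each of them.
\begin{itemize}
\item In the founding stage, $\kappa=\nu^3$. The output test $\psi=\one_{G_{\{i\}}}\one[z_i=b]\chi$ has flux $F_\psi(Q)=\frac12Q(\one_G\chi)$.
\item In a merging stage, $\kappa=\nu^2$. Let $J$ be a block of $G'$ with left half $J'$ and right half $J''$. The output test $\psi=\one_{G_J}\chi$ has flux $F_\psi(Q)=Q(\one_{G_{J'}}\chi')\,Q(\one_{G_{J''}}\chi'')$. Here $\chi=\chi'\chi''$, and $\chi''$ is the product of the factors $z_i$ of $\chi$ with $i\in J''$.
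\end{itemize}
We also count $\one_{G'}$ as an output test. Its flux $F_{G'}$ is the sum of the fluxes with $\chi=1$. Note that $|F_\psi|\le F_{G'}$, and that each flux is a polynomial of degree at most two in the means of tests supported on $G$.

\begin{lemma}\label{lem:flux}
If $Q$ puts mass $\Os(\nu^2)$ outside $G\cup G'$, then every output test satisfies
\[
\Gamma(Q)(\psi)=Q(\psi)+\kappa F_\psi(Q)+\Os(\nu)\kappa+\Os(\nu^2)Q(G') .
\]
\end{lemma}
\begin{proof}
Uneventful births contribute $(1-\lambda)Q(\psi)=Q(\psi)+\Os(\nu^2)Q(G')$. Eventful births with a parent outside $G$ have probability at most $2\lambda(1-Q(G))=\Os(\nu^4)+\Os(\nu^2)Q(G')$, and $\nu^4\le\nu\kappa$. It remains to consider eventful births with both parents in $G$.

In the founding stage the parents have the same nonzero loci, so the child reaches $G'$ only through a mutation. A core mutation accompanied by a second one, or by a cut inside the core, has probability $\Os(\nu^5)$. Otherwise the child is a copy of one parent with a single mutation. The mutation that writes $b$ at locus $i$ contributes
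$\frac12\nu^3(1+\Os(\nu^2))Q(\one_G\chi)Q(G)$. This equals $\kappa F_\psi(Q)$ within the stated error.

In a merging stage, a core mutation has probability at most $\ell\nu^3=\Os(\nu)\kappa$. Without one, the child lies in $G_J$ exactly when the first parent is in $G_{J'}$, the second is in $G_{J''}$, and the cut separates $J'$ from $J''$. The child then inherits $R_{<u}$ and $J'$ from the first parent, and $J''$ from the second. The contribution is $\nu^2(1-\mu)^\ell F_\psi(Q)$. Summing over the tests with $\chi=1$ handles $\one_{G'}$.
\end{proof}

\begin{proposition}\label{prop:stage}
Suppose that a stage $G\to G'$ starts from a distribution $P$ with $P(G)\ge1-5\xi$ and $F_{G'}(P)\ge1/(4M)$. Then it ends in a distribution $P'$ with $P'(G')\ge1-2\xi$, and every output test satisfies
\[
P'(\psi)=\frac{F_\psi(P)}{F_{G'}(P)}+\Os(\nu).
\]
\end{proposition}
\begin{proof}
Count time from the start of the stage. Let $y_t=P^t(G')$, and let $b_t\in[\frac13,3]$ be the value of $w^t/\ol w^t$ on $G'$. Put $\alpha=F_\psi(P)/F_{G'}(P)\in[-1,1]$ and $d_t=P^t(\psi)-\alpha y_t$. Let $t^*$ be the first time $t\ge\Lambda$ with $y_t\ge\nu$, or $2\Lambda$ if there is none.

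\emph{The flux is almost constant before $t^*$.} For $t\le\Lambda$, Lemma~\ref{lem:sweep} gives $P^t(G)=1-\Os(\nu^2)$. Thus $\ol w^t=1+\Os(\nu^2)$ for $t<\Lambda$. For $\Lambda\le t<t^*$ we have $\ol w^t=a_t+O(\nu)$, so $w^t/\ol w^t=1+O(\nu)$ outside $G'$. In each of these later generations, the mass outside $G\cup G'$ grows by at most a factor $1+O(\nu)$ and an additive $\Os(\nu^2)$. This mass therefore stays $\Os(\nu^2)$ under both $P^t$ and $Q^t$.

In both ranges $w^t/\ol w^t=1+\Os(\nu)$ on $G$. By Lemma~\ref{lem:step}, the mean of a test supported on $G$ changes by $\Os(\nu)$ in each step. Hence $F_\psi(Q^t)=F_\psi(P)+\Os(\nu)$ for $t<t^*$, and Lemma~\ref{lem:flux} gives
\[
P^{t+1}(\psi)=b_tP^t(\psi)+\kappa F_\psi(P)+\Os(\nu)\kappa+\Os(\nu^2)y_t .
\]
The same holds for $\one_{G'}$. The flux terms cancel in $d_{t+1}$, so for $t<t^*$,
\begin{equation}\label{eq:dy}
|d_{t+1}|\le b_t|d_t|+\Os(\nu)\kappa+\Os(\nu^2)y_t,
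\qquad
y_{t+1}\ge\bigl(b_t-\Os(\nu^2)\bigr)y_t+\frac{\kappa}{8M}.
\end{equation}

\emph{The first half erases the initial content of $G'$.} For $t<\Lambda$ we have $b_t=a_t(1+\Os(\nu^2))$ and $y_t=\Os(\nu^2)$. Unrolling~\eqref{eq:dy} with~\eqref{eq:handicap} and $|d_0|\le2$ gives
\[
|d_\Lambda|\le12e^{-\gamma\Lambda}+\Os(\nu)\kappa=\Os(\nu)\kappa .
\]
Also $y_\Lambda\ge\kappa/(8M)\ge\nu^4$. Thus $|d_\Lambda|/y_\Lambda=\Os(\nu)$, and Lemma~\ref{lem:sweep} applies to $G'$ in the second half. In particular, $y_{2\Lambda}\ge1-2\xi$.

\emph{The second half preserves the composition.} We claim that for $\Lambda\le t<2\Lambda$,
\[
\frac{|d_{t+1}|}{y_{t+1}}\le(1+\Os(\nu))\frac{|d_t|}{y_t}+\Os(\nu).
\]
For $t<t^*$, divide the two inequalities in~\eqref{eq:dy}. For $t\ge t^*$, Lemma~\ref{lem:sweep} with $t_1=t^*$ gives $y_t\ge\nu/6$. Then Lemma~\ref{lem:step} gives $P^{t+1}(\psi)=b_tP^t(\psi)+\Os(\nu^2)=b_tP^t(\psi)+\Os(\nu)y_t$, and likewise for $y_{t+1}$. This proves the claim. Iterating it $\Lambda$ times yields $d_{2\Lambda}=\Os(\nu)$, and so $P'(\psi)=\alpha+\Os(\nu)$.
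\end{proof}

\subsec{Rounds}

Suppose that a round starts from a distribution $P$ with $P(G^{-1})\ge1-2\xi$. Let $\pi$ and $\ol c_i$ be the means of $W$ and $c_i$ under $P$, conditioned on $G^{-1}$. Define the \emph{ideal values}
\[
v(1)=1,\qquad v(W)=\pi,\qquad v(z_i)=\ol c_i/2,\qquad v(z_iz_j)=v(z_i)v(z_j).
\]

\begin{proposition}\label{prop:round}
The round ends in a distribution $P'$ with $P'(G^K)\ge1-2\xi$, and $P'(\one_{G^K}\chi)=v(\chi)+\Os(\nu)$ for all $\chi\in\{1,W,z_i,z_iz_j\}$ with distinct $i,j\in R_u$.
\end{proposition}
\begin{proof}
In the founding stage $F_{G'}(P)=M\,P(G^{-1})$. By Proposition~\ref{prop:stage}, at the end of that stage the test $\one_{G_{\{i\}}}\one[z_i=b]\chi$ has mean $\ol\chi/(2M)+\Os(\nu)$, where $\ol\chi$ is the conditional mean of $\chi$ at the start of the round. Note that this does not depend on $b$.

In the query generation the fitness on $G_{\{i\}}$ is $1+z_ic_i/2$. Summing over $b=\pm1$, the functions $w\one_{G_{\{i\}}}$, $w\one_{G_{\{i\}}}W$ and $w\one_{G_{\{i\}}}z_i$ have means $1/M$, $\pi/M$ and $\ol c_i/(2M)$, up to $\Os(\nu)$. In particular, the mean fitness is $1+\Os(\nu)$. Thus the query biases the signs without favoring any group over another. By Lemma~\ref{lem:step}, the mass outside $G^0$ is then at most $4\xi+\lambda+2\nu^6\le5\xi$.

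Let $n_k=M/2^k$. Let $e_k$ be the largest value of $|n_kP^t(\one_{G_I}\chi)-v(\chi)|$ over the tests of blocks of length $2^k$, at the time $t$ when the stage $G^k\to G^{k+1}$ starts (or the round ends, if $k=K$). We have shown that $e_0=\Os(\nu)$.

Suppose that $e_k\le\frac16$. Then $F_{G'}\ge(1-e_k)^2/(2n_k)\ge1/(4M)$, so Proposition~\ref{prop:stage} applies. For $\psi=\one_{G_J}\chi$,
\[
n_{k+1}\frac{F_\psi}{F_{G'}}
=\frac{n_kP^t(\one_{G_{J'}}\chi')\cdot n_kP^t(\one_{G_{J''}}\chi'')}
{\frac1{n_{k+1}}\sum_{I}n_kP^t(G_{I'})\cdot n_kP^t(G_{I''})},
\]
where $I$ ranges over the blocks of length $2^{k+1}$. The numerator is within $3e_k$ of $v(\chi')v(\chi'')=v(\chi)$, and the denominator is within $3e_k$ of $1$. Hence $e_{k+1}\le12e_k+\Os(\nu)$. Since $12^K\le M^4$, all the $e_k$ are $\Os(\nu)$, and in particular at most $\frac16$. The case $k=K$ is the claim.
\end{proof}

The ideal values are defined from the actual state at the start of the round. This is why the factor $12^K$ is paid once per round and does not compound across rounds.

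\begin{proof}[Proof of Theorem~\ref{th:main}]
The reference run uses a valid oracle, so its output has error at most $\eps$ except with probability $\delta$. Its queries in round $u$ do not depend on $\omega_u$. For each of them, at most two of the $Z$ offsets put a rounding boundary at distance less than $\Delta$ from the true correlation. So except with probability $2rq/Z\le\delta/4$, no reference query is this close to a boundary. Assume that this is the case.

Generation $0$ lies entirely in the class $G^{-1}$ of the first round, so Proposition~\ref{prop:round} applies to every round in turn. Let $\pi_u$ be the value of $\pi$ in round $u$. Let $\pi_{r+1}$ be the fraction of the final class whose decoded answers differ from the reference run. We show that $\pi_u\le(u-1)\Delta/(4r)$. Clearly $\pi_1=0$.

Fix a query of round $u$. Let $c^*$ be its true correlation in the reference run, $\hat c$ its estimate, and $\ol c$ the common value of $\ol c_i$ over its $m$ loci. Since $c_i=c^*$ whenever $W=0$, we have $|\ol c-c^*|\le2\pi_u\le\Delta/2$. Expanding the square and using Proposition~\ref{prop:round},
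\[
P'\bigl(\one_{G^K}(\hat c-\ol c)^2\bigr)\le\frac4m+\Os(\nu).
\]
A core with $W=0$, and with $|\hat c-\ol c|<\Delta/2$ for all $q$ queries, decodes the reference answers of round $u$. By Markov's inequality, and since $1/\Delta\le\ell$,
\[
\pi_{u+1}\le\pi_u+\frac{16q}{m\Delta^2}+\Os(\nu)\le\pi_u+\frac{\Delta}{4r}.
\]
So in generation $T$, all but a fraction $\Delta/4+2\xi\le\delta/4$ of the newborns develop into the reference output. Adding the failure probabilities of Lemmas~\ref{lem:clock} and~\ref{lem:step} gives a total below $2\delta$. The sizes of $N$, $L$ and $U$ are computed in Appendix~\ref{apx}.
\end{proof}

\section{Evolvability and Speed}

\subsec{Equivalence with query learning}

In this subsection, \emph{evolvable} and \emph{learnable} mean that all resources, including running times and $1/\tau$, are polynomial in $n$, $1/\eps$ and $1/\delta$.

\begin{corollary}\label{cor:equiv}
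A problem is evolvable with one-point crossover if and only if it is CSQ-learnable.
\end{corollary}
\begin{proof}
Given a learner, use the sequence of Lemma~\ref{lem:handicap} in Theorem~\ref{th:main}. The proof of the theorem uses~\eqref{eq:handicap} only for the actual target, so the failure probability is at most $3\delta$.

Conversely, simulate a scheme with one round per generation. Query the $N$ hypotheses with tolerance $\delta/(NT)$, and decide each survival by comparing the estimated accuracy with a fresh uniform number. The decision differs from the true one only if this number falls in an interval of length $\delta/(NT)$ around the true accuracy. The simulation is therefore exact except with probability $\delta$.
\end{proof}

By Feldman's theorem~\cite{F08}, the CSQ-learnable problems are exactly those that are evolvable in Valiant's model. So a programmable mutator adds no power. The same two simulations also compare speeds.

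\begin{corollary}\label{cor:rounds}
Suppose that a problem has an efficiently computable handicap of constant rate. Then a polynomial $r$-round learner gives a polynomial scheme with $O(r\log^2(n/(\eps\delta)))$ generations, and a polynomial scheme with $T$ generations gives a polynomial $T$-round learner.
\end{corollary}

\subsec{The advantage of sex, and of linkage}\label{sec:conj}

Consider monotone conjunctions on $\{0,1\}^n$, where each bit of an example is $0$ independently with probability $1/(4n)$. The all-ones point has probability at least $\frac34$, so the constant hypothesis $1$ has correlation at least $\frac12$ with every target. This gives a handicap of rate $\frac14$. Let $x^{(i)}$ be the point whose only zero is at position $i$. It has probability at least $3/(16n)$, and its label tells whether variable $i$ is in the conjunction. Querying the indicators of these $n$ points with tolerance $1/(8n)$ identifies the target in one round.

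\begin{corollary}\label{cor:conj}
With one-point crossover, polynomial $N$ and $L$, and $U=O(\log^3n)$, this problem evolves with error $0$ and failure probability $1/n$ in $O(\log^2n)$ generations.
\end{corollary}

The remaining entries of Table~\ref{tab} come from the next proposition. Parts (a) and (b) are standard counting arguments.

\begin{proposition}\label{prop:lower}
Suppose that a scheme evolves this problem with error $\frac1{50}$ and failure probability $\frac12$.
\begin{enumerate}
\item[(a)] Under asexual reproduction, $T\ln N\ge n/8-\ln2$.
\item[(b)] Under any blind recombination, $2^T\ln N\ge n/8-\ln2$.
\item[(c)] Under uniform crossover, $\bigl(2T^2\ln(4NT)+2TU\bigr)\ln(2L+1)\ge n/8-\ln4$.
\end{enumerate}
These bounds hold even if the parents are chosen by a breeder who knows the target.
\end{proposition}
\begin{proof}
Draw the conjunction uniformly, and condition on the development map. Each point $x^{(i)}$ at which a hypothesis has the wrong sign adds at least $3/(32n)$ to its error. A hypothesis of error at most $\frac1{50}$ therefore has fewer than $n/4$ wrong signs. By Hoeffding's inequality, a fixed genome is this accurate with probability at most $e^{-n/8}$.

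For (a) and (b), draw in advance, for each generation and each of the $N$ positions in it, the set of loci copied from the first parent and the mutations (as shifts modulo $3$). A genome in generation $T$ is then determined by its own position and those of its ancestors in generations $1,\ldots,T-1$. So it belongs to a list that does not depend on the target. The list has length at most $N^T$ in case (a) and $N^{2^T}$ in case (b). A union bound gives both claims.

For (c), let $B_t$ be the largest number of nonzero loci in a newborn of generation $t$. Given the parents, the loci of a child are independent. Recombination preserves marginals, so the expected number of nonzero loci is at most $B_t+U$. Let $x=\ln(4NT)$. By Bernstein's inequality and a union bound, with probability at least $\frac34$ we have $\sqrt{B_{t+1}}\le\sqrt{B_t+U}+\sqrt x$ for all $t<T$. By induction, $\sqrt{B_t}\le t\sqrt x+\sqrt{tU}$. Thus $B_T\le B:=2T^2x+2TU$. At most $(2L+1)^B$ genomes have this few nonzero loci, so $\frac12\le\frac14+(2L+1)^Be^{-n/8}$.
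\end{proof}

\subsec{Problems with no strong handicap}

Call a problem \emph{$d$-flat} if there is a distribution over its targets under which every fixed hypothesis $h$ satisfies $\Pr[|\ip{h,f}|>\eta]\le2e^{-d\eta^2/2}$ for all $\eta>0$. Conjunctions under the uniform distribution on $x^{(1)},\ldots,x^{(n)}$ are $n$-flat by Hoeffding's inequality, although one round of queries learns them. Homogeneous halfspaces under the uniform distribution on the sphere in $\mathbb R^n$ are $(n-2)$-flat. Indeed, $\ip{h,f}$ is an odd function of the unit normal of $f$ and is $1$-Lipschitz in the geodesic distance, so L\'evy's concentration inequality applies.

\begin{proposition}\label{prop:flat}
Suppose that a scheme with any blind recombination evolves a $d$-flat problem with error $\frac14$ and failure probability $\frac12$ in $T\ge1$ generations. Let $B=\lceil e^3UT+\ln(8NT)\rceil$. Then
\[
18\,T^2\bigl(B\ln(2L+1)+\ln16\bigr)\ge d .
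\]
In particular, if $N$ and $L$ are polynomial in $d$ and $U$ is polylogarithmic, then $T\ge d^{1/3-o(1)}$.
\end{proposition}
\begin{proof}
Suppose that the inequality fails, and condition on the development map. Let $\eta=1/(3T)$, and call a genome \emph{light} if it has fewer than $B$ nonzero loci. By a union bound, with probability at least $\frac78$ over the target, every light genome has fitness in $[1-\eta,1+\eta]$, and hence error at least $\frac13$. Fix such a target. Modify the process by moving every fitness to the nearest point of this interval. The two processes agree until a genome that is not light is born.

We bound several marginals of the modified process at once. Let $y_0=0$ and $y_{t+1}=\mu+(1+3\eta)y_t$, so that $y_t\le e\mu T$ for $t\le T$. We claim that for any distinct loci $i_1,\ldots,i_k$ and any positions $j_1,\ldots,j_k\in\{1,\ldots,N\}$, not necessarily distinct,
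\begin{equation}\label{eq:multi}
\Pr\bigl[\text{in generation $t$, newborn $j_s$ is nonzero at locus $i_s$ for all $s\le k$}\bigr]\le y_t^k .
\end{equation}
This holds for $t=0$. For the step to $t+1$, condition on which parent supplies each locus. The $k$ letters in question mutate independently. Let $A$ index those that do not mutate. They are copied from $k'\le|A|$ of the parent draws.

Let $\varsigma$ assign a position in generation $t$ to each of these draws, and let $V$ be its image. Write $Y_j$ for the survival indicators. Given generation $t$, the draws follow $\varsigma$ with probability
\[
\prod_{j\in V}\Pr[Y_j=1]\ \cdot\ \mathbb E\Bigl[\bigl(|V|+\textstyle\sum_{j\notin V}Y_j\bigr)^{-k'}\Bigr].
\]
Let $p_0(\varsigma)$ be the same expression with all survival probabilities equal to $(1-\eta)/2$. Lowering these probabilities increases the expectation, and $(1+\eta)/(1-\eta)\le1+3\eta$. So the expression is at most $(1+3\eta)^{|A|}p_0(\varsigma)$. The numbers $p_0(\varsigma)$ do not depend on the genomes, and they sum to at most $1$. Applying~\eqref{eq:multi} for each $\varsigma$ and summing over $A$, the probability at time $t+1$ is at most
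\[
\sum_A\mu^{k-|A|}\bigl((1+3\eta)y_t\bigr)^{|A|}=y_{t+1}^k .
\]

By~\eqref{eq:multi}, a given newborn fails to be light with probability at most $\binom LB(e\mu T)^B\le(e^2UT/B)^B\le e^{-B}$. So all newborns are light with probability at least $1-NTe^{-B}\ge\frac78$. The scheme therefore fails with probability at least $\frac34$ on a random target, a contradiction.
\end{proof}

\section{Discussion}

\paragraph{Where does the computation take place?}
The development map in Theorem~\ref{th:main} is engineered. It runs the learner, as the representations in the reductions of Feldman and Kanade do. What we remove is the designer's control over variation and selection. Development never sees the target, the parents or the rest of the population, and all information about the target enters through survival on single examples. We do not suggest that real genomes are organized in this way, and our polynomials are large.

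\paragraph{When does Kanade's speedup survive?}
It survives whenever a constant fitness cost can be imposed without knowing the target. The proof uses the handicap only through the values $a_t\in[\frac12,\frac32]$. So if an organism may abstain from predicting, and abstaining counts as an error, then Corollary~\ref{cor:rounds} holds for every problem. Without such an option, Proposition~\ref{prop:flat} shows that the speedup can fail. We have not determined the optimal number of generations between these two cases.

\paragraph{What remains open?}
Our population starts from a fixed genome, which the clock needs, whereas Valiant's definition also allows an arbitrary start. We guarantee accuracy in generation $T$, and not steady improvement along the way. Propositions~\ref{prop:lower}(c) and~\ref{prop:flat} weaken as $U$ grows, and we do not know whether very high mutation rates can circumvent them.

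\paragraph{Conclusions}
Point mutation, one crossover per birth and survival according to accuracy suffice to carry out every CSQ learning algorithm. With a constant handicap they carry it out in parallel, because crossover lets one genome collect the experience of many ancestors. The population that does this is strongly correlated across loci. It can nevertheless be analyzed by following a small family of marginals under multiplicative updates.

\begin{thebibliography}{99}\small
\bibitem{AS20} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem{AK14} E.~Angelino and V.~Kanade. Attribute-efficient evolvability of linear functions. \emph{ITCS}, 2014.
\bibitem{BF02} N.~Bshouty and V.~Feldman. On using extended statistical queries to avoid membership queries. \emph{JMLR}, 2, 2002.
\bibitem{CLPV14} E.~Chastain, A.~Livnat, C.~Papadimitriou and U.~Vazirani. Algorithms, games, and evolution. \emph{PNAS}, 111(29), 2014.
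\bibitem{F08} V.~Feldman. Evolvability from learning algorithms. \emph{STOC}, 2008.
\bibitem{F09} V.~Feldman. Robustness of evolvability. \emph{COLT}, 2009.
\bibitem{FG26} M.-H.~Foroughmand-Araabi and S.~Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.
\bibitem{G74} J.~Gillespie. Natural selection for variances in offspring numbers: a new evolutionary principle. \emph{The American Naturalist}, 111, 1977.
\bibitem{H75} J.~Holland. \emph{Adaptation in Natural and Artificial Systems}. University of Michigan Press, 1975.
\bibitem{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{JW05} T.~Jansen and I.~Wegener. Real royal road functions---where crossover provably is essential. \emph{Discrete Applied Mathematics}, 149, 2005.
\bibitem{K11} V.~Kanade. Evolution with recombination. \emph{FOCS}, 2011.
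\bibitem{LPRVW14} A.~Livnat, C.~Papadimitriou, A.~Rubinstein, G.~Valiant and A.~Wan. Satisfiability and evolution. \emph{FOCS}, 2014.
\bibitem{M03} D.~MacKay. \emph{Information Theory, Inference, and Learning Algorithms}, Chapter~19. Cambridge University Press, 2003.
\bibitem{MP15} R.~Meir and D.~Parkes. On sex, evolution, and the multiplicative weights update algorithm. arXiv:1502.05056, 2015.
\bibitem{V09} L.~Valiant. Evolvability. \emph{Journal of the ACM}, 56(1), 2009.
\bibitem{W06} R.~Watson. \emph{Compositional Evolution}. MIT Press, 2006.
\end{thebibliography}

\appendix
\section{Population Size and Genome Length}\label{apx}

We choose $N$ first and $\sigma$ second. The law of the cores, when development is given the generation number, does not depend on $\sigma$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $H=O(\ell^4)$ bound the number of tests, let $\zeta=\nu^6$, and take $N=\lceil512\,\zeta^{-2}\ln(32HT/\delta)\rceil$. The tests are fixed before the process starts.

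Given the newborns of generation $t$, with cores $z^{(1)},\ldots,z^{(N)}$, the survival indicators $Y_j$ are independent. By Hoeffding's inequality, $\frac1N\sum_jY_j\psi(z^{(j)})$ is within $\zeta/16$ of $P^t(w^t\psi)/2$, except with probability $2e^{-N\zeta^2/512}$. This includes $\psi=1$, whose mean is $\ol w^t/2\ge\frac14$. Hence there are survivors, and taking the ratio gives an error of at most $(\zeta/8)/(\frac14-\zeta/16)\le\zeta$.

Given the survivors, the new cores are independent with law $\Gamma(Q^t)$. So the second inequality fails with probability at most $2e^{-N\zeta^2/2}$. A union bound over tests and generations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Take $\sigma=\lceil96\,T\nu^{-1}\ln(16N(T+1)/\delta)\rceil$. Then $L$ is polynomial and $U=O(T\log(NT/\delta))$. There are $L'=L-\ell\ge L/2$ loci outside the core, and $\mu L'\ge48T\ln(16N(T+1)/\delta)$.

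Run the process in which development is given $t$. Survival, the choice of parents and the cuts are then independent of the mutations outside the core. Condition on all of the former. Each non-core locus of a given newborn now descends along a fixed line of ancestors, and different loci mutate independently. So in generation $t$ the number of nonzero non-core loci is binomial with parameters $L'$ and $p_t$, where $p_0=0$ and $p_{t+1}=p_t+\mu(1-\frac32p_t)$.

Since $\mu T\le\frac13$, we have $p_t\le\mu T$ and $p_{t+1}-p_t\ge\mu/2$ for $t\le T$. Let the development map count these loci and use the $t\in\{0,\ldots,T\}$ for which $L'p_t$ is nearest to the count. It errs only if the count deviates from its mean by at least $\mu L'/4$. By Bernstein's inequality, this has probability at most $2e^{-\mu L'/(48T)}$. So except with probability $\delta/8$, all $N(T+1)$ newborns read the correct generation, and on this event the two processes coincide.
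\end{proof}

\end{document}
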